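# On the Existence of Supervised Maximum Likelihood Parameters for Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The supervised (conditional) likelihood of a Bayesian network classifier can fail to have a unique maximum. A zero frequency count is one cause, but not the only one. We determine the sample size at which the failure stops, for two families of random data.

The first family is two-class Naive Bayes data with $M$ individually weak attributes, bounded total signal and $d\to\infty$ parameters. With high probability a unique maximum exists once the last zero count is gone and the sample size exceeds $(1+\varepsilon)d/h$, where $h$ is the threshold constant for Gaussian data. This holds for arbitrary numbers of values and arbitrary value frequencies. Both requirements are sharp if the frequencies are comparable and the class changes each of them by a relative amount $O(M^{-1/4})$.

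The second family allows any fixed network structure and number of classes. Attributes that interact must have polynomially many values, and the data distribution must be within a constant factor of a product distribution. The associated logistic model then acquires a unique maximum, with high probability, at exactly the data vector that removes the last zero count.

## 1 Introduction

Wettig *et al.* (2002) showed that for Naive Bayes (NB), tree-augmented NB (TAN) and many other structures, the supervised log-likelihood is concave in suitable parameters. These models are logistic regressions with categorical predictors (see also Roos *et al.*, 2005). Concavity does not guarantee that there is a maximum to find. The same report notes that zero counts drive parameters to infinity, and gives an example where this happens although all counts are positive. This is its reason for introducing a prior.

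Zero counts trouble unsupervised learning too, whereas the second kind of divergence is specific to supervised learning. We ask whether it occurs in random data, and how much additional data it costs.

For two-class NB data with weak attributes and bounded total signal, we show that it ends by a sample size proportional to the number of parameters. Under a balance condition the constant we obtain is sharp (Theorem 1). Suppose in particular that there are $M$ attributes with $n$ nearly equally frequent values, and that the rarer class has probability $p$. Under these conditions, supervised learning becomes well posed at sample size

$$(1+o(1))\max\Big\{\frac np\log(Mn),\ \frac{M(n-1)}h\Big\},$$

whatever the relative growth of $M$ and $n$. For large $n$ there is thus a transition at $M=(h/p)\log n$. Below it, with high probability, supervised learning needs not a single data vector more than unsupervised learning.

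We prove the same exact coincidence for the logistic model of every fixed structure (Theorem 2). Here interacting attributes must have many values, and the data distribution must be within a constant factor of a product. The model need not be correct.

Deterministic criteria for existence are classical (Silvapulle, 1981; Albert & Anderson, 1984; see also Sablica *et al.*, 2026). For random data, Cover (1965) treated fair random labels on points in general position, and Candès and Sur (2020) found the threshold for Gaussian predictors with a signal. Our constant $h$ is the Gaussian mixture version of their threshold (Mignacco *et al.*, 2020; Deng *et al.*, 2022). Universality theorems extend Gaussian predictions to sub-Gaussian features (Montanari & Saeed, 2022; Montanari *et al.*, 2023). Chardon *et al.* (2024) give non-asymptotic sufficient sample sizes for regular designs, including binary ones.

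Indicators of many-valued attributes are neither uniformly sub-Gaussian nor in general position, and the formula above shows that the Gaussian answer can be wrong for them. The general convex hull bound of Hayakawa *et al.* (2023) does apply, but gives order $Mn^2$ at best. For two attributes and two classes, existence is strong connectivity of a directed graph (Fischer, 1981). Theorem 2 is therefore a relative of the hitting-time theorem for connectivity (Bollobás & Thomason, 1985).

Section 2 defines the problem, and Section 3 shows that sparse obstructions disappear together with the zero counts. Section 4 states the result for Naive Bayes, which is proved in Sections 5–7. Section 8 treats general structures, and Section 9 lists what remains open.

## 2 The Supervised Model and Its Separators

Let the class $X_0$ take $K\ge2$ values and the attribute $X_i$ take $n_i\ge2$ values, $i=1,\dots,M$. Fix a network structure. For $X_0$ and for each of its children, form the set consisting of that node and its parents, and delete $X_0$ from it. A *face* is a subset of one of these sets. Attributes in no face are irrelevant and are dropped.

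A *slice* is a set $\{x:x_H=a\}$, where $H$ is a face. Slices of maximal faces are called *cells*, and all other slices are *proper*. We write $R$ for the number of cells. For NB the cells are the sets $\{x:x_i=l\}$, and the only proper slice is the whole space.

Let $\mathcal F$ be the space of functions $f=\sum_\sigma g_\sigma\mathbf 1_\sigma$. Here $\sigma$ ranges over the cells, and $g_\sigma\in\mathbf R^K$ is taken modulo constant vectors. The *L-model* consists of the conditional distributions

$$P(k\mid x,f)\propto\exp f(x)_k,\qquad f\in\mathcal F .$$

Different $f$ give different distributions. For structures satisfying Condition 1 of Wettig *et al.* (2002), including NB and TAN, their Theorem 3 identifies this model with the conditional distributions of the network with positive parameters.

Call $f\in\mathcal F$ a *separator* of the data if $f(x)_k=\max_{k'}f(x)_{k'}$ for every data vector $(k,x)$. The following criterion is the classical one.

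**Proposition 1** *The supervised likelihood has a unique maximizer in the L-model if and only if $0$ is the only separator.*

**Proof:** Adding a separator to $f$ never lowers the likelihood, so a nonzero separator excludes a unique maximizer. If there is none, compactness of the unit sphere shows that the log-likelihood is at most $-c\|f\|$ for some $c>0$. It is also strictly concave, since no nonzero $f$ vanishes on all the data. □

Let data vectors be drawn i.i.d. from a distribution $P$. Define

- $\tau$ as the first sample size with no nonzero separator;
- $\tau_0$ as the first sample size at which every cell contains a data vector of every class.

Both properties persist as data are added. From $\tau_0$ onwards, the unsupervised estimates of the relevant probability tables are unique and positive. If class $k$ is missing from a cell, lowering the score of $k$ on that cell gives a separator. Hence $\tau\ge\tau_0$.

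With two classes we write the class as $Y=\pm1$ and regard $f$ as real-valued. A separator then satisfies $yf(x)\ge0$ on the data.

**Example 1** *(A separator without zero counts).* For two binary attributes, $\mathbf 1[x_1=1]-\mathbf 1[x_2=1]$ is a separator whenever $x=(1,2)$ has not occurred with $y=-1$ and $x=(2,1)$ has not occurred with $y=1$. This is the mechanism in Example 4 of Wettig *et al.* (2002).

We consider sequences of problems with $R\to\infty$ and $K$ fixed, and "w.h.p." means with probability tending to one. It is convenient to let the data arrive at the points of a Poisson process of rate one. This does not change $\tau$ or $\tau_0$, and it makes the counts in disjoint sets independent at each fixed time. Let $T_0$ be the arrival time of vector number $\tau_0$. For a constant $A\ge1$, define $t_A$ by

$$\sum_{\sigma,k}e^{-t_AP(\sigma,k)}=A .$$

## 3 Sparse Separators and Zero Counts

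Let $S$ be a set of cells. A data vector is *private* to $\sigma\in S$ if it lies in $\sigma$ and in no other cell of $S$. We call $S$ *blocked* if every $\sigma\in S$ lacks a private vector of some class. We call $S$ *$\delta$-scattered* if, for all $\sigma\in S$ and all $k$,

$$P(X\text{ lies in another cell of }S\mid X\in\sigma,\ X_0=k)\le\delta .$$

If $\sum_{\sigma\in S}g_\sigma\mathbf 1_\sigma$ is a separator with all $g_\sigma\ne0$, then $S$ is blocked. Indeed, $\sigma$ has no private vector of a class at which $g_\sigma$ is not maximal.

**Lemma 1** *Fix $A,B\ge1$ and $0<\theta\le1$, and put $\delta=\theta/10$. Let $t$ be a time, and write $\lambda_\sigma=tP(\sigma)$ and $\lambda_{\sigma k}=tP(\sigma,k)$. Suppose that*

$$\sum_{\sigma,k}e^{-\lambda_{\sigma k}}\le A,\qquad \lambda_{\sigma k}\ge\frac{\lambda_\sigma}B>0,\qquad tP(\sigma\cap\sigma')\le R^{-\theta}\lambda_\sigma\lambda_{\sigma'}\quad(\sigma\ne\sigma').\tag{1}$$

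*Then w.h.p. no nonempty $\delta$-scattered set is blocked at time $\max(t,T_0)$. If $t=t_A$, then also $\Pr(T_0\le t)\le1/A+o(1)$.*

**Proof:** Put $\Lambda(S)=\sum_{\sigma\in S}\lambda_\sigma$. By Hölder's inequality,

$$\sum_{\sigma,k}e^{-(1-2\delta)\lambda_{\sigma k}}\le A(KR)^{2\delta}=O(R^{\theta/5}).\tag{2}$$

Private vectors of different cells lie in disjoint regions. So a $\delta$-scattered set $S$ is blocked at time $t$ with probability at most

$$\prod_{\sigma\in S}\sum_ke^{-(1-\delta)\lambda_{\sigma k}}\le e^{-\delta\Lambda(S)/B}\prod_{\sigma\in S}\sum_ke^{-(1-2\delta)\lambda_{\sigma k}}.$$

By (2), the sum of these bounds over all $S$ with $\Lambda(S)>R^{\theta/3}$ is at most $\exp(-\delta R^{\theta/3}/B+O(R^{\theta/5}))=o(1)$.

Now let $S$ be any set with $\Lambda(S)\le R^{\theta/3}$. The sum of $tP(\sigma\cap\sigma')$ over ordered pairs of distinct cells of $S$ is at most $R^{-\theta/3}$. Shared vectors are independent of private ones. So the probability that, at time $t$, the set $S$ is blocked and some vector lies in two of its cells is at most

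$$R^{-\theta/3}\exp(R^{-\theta/3})\prod_{\sigma\in S}\sum_ke^{-\lambda_{\sigma k}}.\tag{3}$$

These bounds sum to at most $R^{-\theta/3}e^{A+1}=o(1)$. If no vector is shared, lacking a private vector means having a zero count. Thus w.h.p. every $\delta$-scattered set blocked at time $t$ is contained in the set $S_0$ of cells with a zero count at time $t$.

By (2), $E\Lambda(S_0)\le B\sum\lambda_{\sigma k}e^{-\lambda_{\sigma k}}=O(R^{\theta/5})$, so w.h.p. $\Lambda(S_0)\le R^{\theta/3}$. Since $S_0$ is blocked, (3) shows that w.h.p. no vector present at time $t$ lies in two of its cells.

For each empty pair $(\sigma,k)$, the first later vector to fill it lies in another cell of $S_0$ with conditional probability at most $BR^{-\theta}\Lambda(S_0)$. The expected number of empty pairs is at most $A$. So w.h.p., at time $\max(t,T_0)$, every cell of $S_0$ has a private vector of every class. No nonempty subset of $S_0$ is then blocked. A set blocked at that time was already blocked at time $t$, so the first claim follows.

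For the second claim, let $U$ count the empty pairs with $\lambda_{\sigma k}\le2\log R$. Then $EU=A-o(1)$. By (1), two such pairs are both empty with probability at most $\exp(R^{-\theta}(2B\log R)^2)$ times the product of their probabilities. Hence $\operatorname{Var}U\le A+o(1)$, and Chebyshev's inequality applies. □

## 4 The Threshold for Naive Bayes

In Sections 4–7 the model is two-class NB, and the data come from an NB distribution with positive probabilities. Every such distribution can be written as

$$P(Y=1)=p,\qquad P(X_i=l\mid Y=y)=\pi_i(l)\,(1+y\,s_i(l)),$$

where $\pi_i$ is a distribution and $\sum_l\pi_i(l)s_i(l)=0$. Put $d=\sum_i(n_i-1)$ and $s_{\max}=\max_{i,l}|s_i(l)|$.

**Condition A** The probability $p\in(0,1)$ is fixed, $d\to\infty$, $s_{\max}\to0$, and $\sum_{i,l}\pi_i(l)s_i(l)^2\to\gamma^2$ with $0\le\gamma<\infty$.

**Condition B** We have $s_{\max}=O(M^{-1/4})$. There are a constant $B$ and a number $n$, which may grow, such that $1/(Bn)\le\pi_i(l)\le B/n$ for all $i,l$.

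Let $Z,Z'$ be standard normal, independent of each other and of $Y$, and put $V=\gamma Y+Z'$. With $z_\pm=\max(\pm z,0)$, define

$$h=\min_{c_0,c_1\in\mathbf R}E\big(Y(c_0+c_1V+Z)\big)_-^2 .\tag{4}$$

Let $\psi(V)=\min_yP(Y=y\mid V)>0$. There is a constant $c_*>0$ such that

$$E\big[\psi(V)(c_0+c_1V)^2\big]\ge c_*(c_0^2+c_1^2)\quad\text{for all }c_0,c_1.\tag{5}$$

The expectation in (4) is at least $E[\psi(V)(c_0+c_1V+Z)^2]\ge c_*(c_0^2+c_1^2+1)$. So the minimum is attained, and $0<h\le1/2$. For $p=1/2$ and $\gamma=0$ we have $h=1/2$.

**Theorem 1** *Assume Condition A and fix $\varepsilon\in(0,1)$. Then:*

*(i) W.h.p. $\tau_0\le\tau\le\max\{\tau_0,\ (1+\varepsilon)d/h\}$.*

*(ii) If Condition B also holds, then w.h.p. $\tau\ge(1-\varepsilon)d/h$.*

**Corollary 1** *Assume Conditions A and B, with $p\le1/2$ and every $\pi_i$ uniform on $n$ values. Then*

$$\frac{\tau}{\max\{(n/p)\log(Mn),\ M(n-1)/h\}}\to1\quad\text{in probability.}$$

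*If $n\to\infty$ and $M/\log n\to c$, then $\Pr(\tau=\tau_0)$ tends to $1$ for $c<h/p$ and to $0$ for $c>h/p$.*

**Proof:** A union bound gives $\tau_0\le(1+o(1))(n/p)\log(Mn)$ w.h.p. A matching lower bound is needed only when $M=O(\log(Mn))$, in which case $n\to\infty$ and $\log(Mn)\sim\log n$. The independent Poisson counts of the first attribute then give $\tau_0\ge(1-o(1))(n/p)\log n$ w.h.p. Now apply Theorem 1. □

## 5 Comparison with Gaussian Data

Let $\pi=\prod_i\pi_i$. Let $\mathcal H$ be the $d$-dimensional space of functions $u(x)=\sum_iu_i(x_i)$ with $E_\pi u_i=0$, with the inner product of $L^2(\pi)$. The function $s=\sum_is_i$ lies in $\mathcal H$, and $E[u(X)\mid Y]=Y\langle u,s\rangle$. Choose a unit vector $v$ with $s=\|s\|v$, and write $u_\perp=u-\langle u,v\rangle v$.

The *mass* of a set $S$ of cells is $m(S)=\sum_{\sigma\in S}\pi(\sigma)$. The *pattern* $\xi$ of $x$ is defined by $\xi_i=x_i$ if the cell $(i,x_i)$ is in $S$, and $\xi_i=*$ otherwise. Let $\mathcal H_S$ consist of the $u\in\mathcal H$ with $u_i(l)=0$ for all $(i,l)\in S$. For such $u$ we have $E_\pi[u_i\mid\xi]=0$.

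Given functions $\chi(Y,\xi)\in\{0,1\}$ and $a(Y,\xi)$, assign to a data vector the loss

$$\ell(u)=\chi(Y,\xi)\,\big(a(Y,\xi)-Yu(X)\big)_+^2 .$$

Let $L(u)$ be the total loss of $N$ data vectors. For a probability measure $\nu$ on $\mathcal H_S$, put

$$\Phi=-\log\int e^{-\beta L(u)}\,\nu(du).$$

The *Gaussian versions* $L^G$ and $\Phi^G$ use independent $(Y,V)$, $\xi$ and $g$ for each data vector. Here $\xi$ is the pattern of a draw from $\pi$, the vector $g$ is standard Gaussian in $v^\perp$, and $u(X)$ is replaced by $\langle u,v\rangle V+\langle u_\perp,g\rangle$. By the usual bound on the norm of a Gaussian matrix, $\sqrt{L^G}$ is Lipschitz in $u$, with a constant of expectation $O(\sqrt N+\sqrt d)$.

The next proof uses the row replacement method familiar from perceptron models (see e.g. Nakajima & Sun, 2023).

**Lemma 2** *Assume Condition A. For all $C,\beta\ge1$ there are $\eta\in(0,1)$ and $c>0$ such that the following holds for every constant $\bar m$ and all sufficiently large $d$. Suppose that $m(S)\le\bar m$, that $Ea^4\le C$ in both versions, and that $\nu$ is supported on functions with $\|u\|\le C$ and $\max_{i,l}|u_i(l)|\le\eta$. Then*

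$$|E\Phi-E\Phi^G|\le N,\qquad \Pr(\Phi\le E\Phi-N)\le e^{-cN}.$$

**Proof:** Fix $q$, and let $u^1,\dots,u^q$ lie in the support of $\nu$. We first show that $E\prod_re^{-\beta\ell(u^r)}$ differs between the two versions by an amount tending to zero, uniformly, as $d\to\infty$ and then $\eta\to0$.

The two laws of $(Y,\xi)$ are within $s_{\max}m(S)$ in total variation. Given $(Y,\xi)$, the vector $(u^r(X))_r$ is a sum of independent vectors with entries at most $\eta$ in absolute value. Since $E_\pi[u_i\mid\xi_i]=0$,

$$E[u_i\mid Y,\xi_i]^2\le4s_{\max}^2E_\pi[u_i^2\mid\xi_i].$$

So, given $Y$, the conditional mean of $u(X)$ has expectation $Y\langle u,s\rangle$ and variance $O(s_{\max}^2)$.

The conditional covariance of $u(X)$ and $u'(X)$ is, given $Y$, a sum of independent terms bounded by $\eta^2$ whose absolute expectations sum to $O(1)$. It therefore has variance $O(\eta^2)$, and its expectation is $\langle u,u'\rangle+O(s_{\max})$. As a function of $(u^r(X))_r$, the product $\prod_re^{-\beta\ell(u^r)}$ is bounded and Lipschitz, uniformly in $a$ and $\chi$. Lyapunov's central limit theorem now gives the claim.

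Replace the data vectors by Gaussian ones, one at a time. Let $\Phi_{-j}$ omit vector $j$, and let $\nu_{-j}$ be $\nu$ reweighted by the losses of the other vectors and normalized. Then

$$\Phi-\Phi_{-j}=-\log Q,\qquad Q=\int e^{-\beta\ell_j}\,d\nu_{-j}\in(0,1].$$

Condition on the other vectors. By the claim, each moment of $Q$ is nearly the same in both versions. Also $0\le-\log Q\le\beta\int\ell_j\,d\nu_{-j}$, so $E(\log Q)^2\le C'$ in both versions, with $C'=C'(C,\beta,\gamma)$.

Truncate $-\log Q$ at a large constant, and approximate the truncated function uniformly on $[0,1]$ by a polynomial. For small $\eta$ and large $d$, the two values of $E\log Q$ then differ by at most $1$. Summing over $j$ proves the first inequality.

For the second, let $U_j\ge0$ be the conditional expectation of $\Phi-\Phi_{-j}$ given the first $j$ vectors. The Doob martingale of $\Phi$ has increments $U_j-E_{j-1}U_j$, and $E_{j-1}U_j^2\le C'$. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$ we get

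$$E_{j-1}e^{-z(U_j-E_{j-1}U_j)}\le e^{C'z^2/2}\qquad(z\ge0).$$

Chernoff's bound gives $c=1/(2C')$. □

**Lemma 3** *Let $\Gamma\in\mathbf R^{N\times q}$, $g\in\mathbf R^N$ and $g'\in\mathbf R^q$ be independent standard Gaussian. For $a\in\mathbf R^N$ and $\omega\ge0$, put $D=\|(a-\omega g)_+\|-\omega\|g'\|$. Then*

$$E\min_{\|w\|=\omega}\|(a-\Gamma w)_+\|\ge ED-\omega,\qquad E\min_{\|w\|\le\omega}\|(a-\Gamma w)_+\|\le ED_++\omega .$$

**Proof:** We use Gordon's inequality (Gordon, 1985; Thrampoulidis *et al.*, 2015). For $x,y$ ranging over compact sets, a continuous function $\phi$ and an independent standard normal $Z$, it states that

$$E\min_x\max_y\big[y^\top\Gamma x+Z\|x\|\|y\|+\phi(x,y)\big]\ge E\min_x\max_y\big[\|x\|g^\top y+\|y\|g'^\top x+\phi(x,y)\big].$$

Write $\|z_+\|$ as the maximum of $y^\top z$ over $y\ge0$ with $\|y\|\le1$. The term containing $Z$ contributes at most $\omega$ in expectation, and the first bound follows.

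By the minimax theorem, the second minimum equals $-\min_y\max_{\|w\|=\omega}[y^\top\Gamma w-y^\top a]$. Gordon's inequality for $\Gamma^\top$ bounds its expectation by $\omega+E\max_y[y^\top(a-\omega g)-\omega\|y\|\|g'\|]=\omega+ED_+$. □

## 6 Above the Threshold

A separator may have coefficients on many different scales, and then its values are far from Gaussian. We clip the largest coefficients, enumerate the remaining large ones, and apply Lemma 2 only to the small ones.

**Proposition 2** *Assume Condition A. Let $N\ge(1+\varepsilon)d/h$ and $\sum_\sigma e^{-4N\pi(\sigma)}=O(1)$. Fix $\varepsilon_0>0$ with $(1-\varepsilon_0)(1+\varepsilon)>1$. Then w.h.p. every separator of $N$ data vectors has the form $\sum_{\sigma\in S}g_\sigma\mathbf 1_\sigma$ with $m(S)\le\varepsilon_0$.*

**Proof:** Since $R\le2d\le N$, Hölder's inequality gives

$$\sum_\sigma e^{-zN\pi(\sigma)}=o(N)\quad\text{for every fixed }z>0.\tag{6}$$

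Call $f\in\mathcal F$ *wide* if it is not of the stated form. We use constants $\delta$, $\beta$ and $\eta$, chosen in this order in Stage 4.

**Stage 1: clipping.** Write a wide $f$ as $f_0+\sum_if_i(x_i)$, where $0$ is a $\pi_i$-median of $f_i$. Let $\bar f$ be obtained by clipping each $f_i$, $i\ge1$, to $[-z,z]$. For $y=\pm1$, let $S_y$ be the set of cells with $yf_i(l)>z$. We can choose $z>0$ so that

$$m(S_+\cup S_-)\le\varepsilon_0,\qquad z^2\le(2/\varepsilon_0)E_\pi\bar f^2 .$$

If the cells with $f_i(l)\ne0$ have mass above $\varepsilon_0$, take $z$ with $\sum_iE_\pi\min(1,f_i^2/z^2)=\varepsilon_0$. This works because a variable with median zero has second moment at most twice its variance. Otherwise $f_0\ne0$, and any small enough $z$ works.

Rescale so that $E_\pi\bar f^2=1$. Then $|\bar f_i|\le\sqrt{2/\varepsilon_0}$ and $\sum_iE_\pi\bar f_i^2\le2$. Let $\chi$ indicate that $x$ lies in no cell of $S_y$. If $\chi=1$, then $y\bar f(x)\ge yf(x)$.

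**Stage 2: descriptions.** Let $S$ consist of $S_+\cup S_-$ and the cells with $|\bar f_i(l)|>\eta/4$. Then $m(S)\le\bar m:=1+32/\eta^2$. Decompose $\bar f=b+u$ with $b=E_\pi[\bar f\mid\xi]$. We have $E_\pi b^2+\|u\|^2=1$, and $u$ belongs to

$$W=\{w\in\mathcal H_S:\ \|w\|\le1,\ \max_{i,l}|w_i(l)|\le\eta/2\}.$$

Write $b=b_*+\sum_{\sigma\in S}b_\sigma\mathbf 1_\sigma$, with coefficients bounded in terms of $\varepsilon_0$ and $\bar m$. Round them up and down to a grid, obtaining $b^+\ge b\ge b^-$.

Given the class, the number of cells of $S$ containing $X$ is a sum of independent indicators with mean at most $2\bar m$. So a sufficiently fine constant mesh gives $E(b^+-b^-)^4\le\delta^4$ under both $P$ and $\pi$. The fourth moments of $b$, and hence of $b^\pm$, are bounded in terms of $\varepsilon_0$ and $\gamma$ alone. This is because, given the class, $b$ is a sum of bounded independent terms and has bounded mean and variance.

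Round $\alpha_0=\langle u,v\rangle$ and $\omega_0=\|u_\perp\|$ to the nearest multiples $\alpha,\omega$ of $\delta$. The *description* of $f$ is $(S,S_\pm,b^\pm,\alpha,\omega)$. For some constant $C_1$ and every $z>0$, the number of descriptions is at most

$$\sum_{m(S)\le\bar m}C_1^{|S|+1}\le C_1e^{zN\bar m}\prod_\sigma\big(1+C_1e^{-zN\pi(\sigma)}\big).$$

By (6) it is $e^{o(N)}$.

To a description we attach the loss of Section 5, with the above $\chi$ and $a=-Yb^Y$. We take $\nu$ uniform on

$$\{w\in2W:\ |\langle w,v\rangle-\alpha|\le2\delta,\ \big|\|w_\perp\|-\omega\big|\le2\delta\}.$$

This set contains $u+\delta W$.

**Stage 3: the Gaussian loss is large.** In the Gaussian version, $b$ is independent of $(Y,V,Z)$. Put

$$q=E\big(Y(b+\alpha_0V+\omega_0Z)\big)_-^2 .$$

Jensen's inequality in $b$ gives $q\ge h\omega_0^2$. By (5),

$$q\ge E\big[\psi(V)(b+\alpha_0V+\omega_0Z)^2\big]\ge c_*(Eb^2+\alpha_0^2+\omega_0^2)=c_* .$$

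Given $Y=y$, the event $\chi=1$ has probability at least $1-\varepsilon_0$. Conditioning on it removes, in each independent coordinate, only outcomes at which that coordinate's contribution to $yb$ is maximal. So it makes $yb$ stochastically smaller. Inserting the factor $\chi$ into the definition of $q$ therefore leaves at least $(1-\varepsilon_0)q$.

Apply the first bound of Lemma 3 to the vectors with $\chi=1$, conditionally on all $(Y,V,\xi)$. The fourth moment bounds let us replace empirical means by expectations, at a cost $o(\sqrt N)$. The roundings and the width of the support of $\nu$ cost $O(\delta\sqrt N)$. Hence

$$E\min_{\operatorname{supp}\nu}\sqrt{L^G/N}\ \ge\ \sqrt{(1-\varepsilon_0)q}-\omega_0\sqrt{d/N}-O(\delta)-o(1).$$

Here $\omega_0\sqrt{d/N}\le\sqrt{q/(1+\varepsilon)}$. So there is $c_2>0$, independent of $\delta,\beta,\eta$, such that for small $\delta$ and large $d$ every description satisfies

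$$E\Phi^G\ge c_2\beta N.\tag{7}$$

**Stage 4: a separator would make the loss small.** Let $N_\sigma$ be the number of data vectors in $\sigma$. It is binomial with mean at most $2N\pi(\sigma)$, so

$$E(N_\sigma-4N\pi(\sigma))_+\le Ee^{N_\sigma-4N\pi(\sigma)}\le e^{-N\pi(\sigma)/2}.$$

By (6), w.h.p. $\sum_\sigma(N_\sigma-4N\pi(\sigma))_+\le N$. Assume this, and suppose that a wide $f$ is a separator.

For its description, $Y(b^Y+u)\ge0$ at every data vector with $\chi=1$. Therefore $L(u+\delta w)\le\delta^2\sum_jw(x_j)^2$, where $x_j$ is the $j$th attribute vector.

Let $w$ be uniform on $W$. This set is invariant under changing the sign of any one $w_i$, so

$$E_w\sum_jw(x_j)^2=\sum_{\sigma=(i,l)}N_\sigma\,E_ww_i(l)^2\le5N .$$

Since $\nu(u+\delta W)\ge(\delta/2)^d$, Jensen's inequality gives

$$\Phi\le N\log(2/\delta)+5\beta\delta^2N.\tag{8}$$

Choose $\delta$ small enough for (7), with $5\delta^2\le c_2/2$. Then choose $\beta\ge1$ with $c_2\beta/2>2+\log(2/\delta)$, and take $\eta$ from Lemma 2. That lemma, (7) and a union bound show that w.h.p. all $e^{o(N)}$ descriptions have $\Phi\ge(c_2\beta-2)N$. This contradicts (8). □

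**Proof of Theorem 1(i):** Fix $A$, and put $t=\max\{t_A,(1+\varepsilon/2)d/h\}$. W.h.p. at least $N=\lfloor t/(1+\varepsilon/8)\rfloor$ vectors have arrived by time $t$.

Since $tP(\sigma,k)\le4N\pi(\sigma)$, Proposition 2 applies with $\varepsilon/4$ in place of $\varepsilon$ and a small $\varepsilon_0\le1/40$. So w.h.p. every separator at time $t$ or later is supported on a set of mass at most $1/40$. Such a set is $1/20$-scattered.

For large $d$ we have $P(\sigma\cap\sigma')\le2P(\sigma)P(\sigma')$ and $t\ge R$. Hence (1) holds with $\theta=1/2$ and a constant $B$ depending on $p$. By Lemma 1, w.h.p. there is no nonzero separator at time $\max(t,T_0)$.

If $t=t_A$, this time equals $T_0$ with probability at least $1-1/A-o(1)$. Otherwise w.h.p. at most $(1+\varepsilon)d/h$ vectors arrive by time $t$. Since $A$ is arbitrary, the claim follows. □

## 7 Below the Threshold

The Gaussian comparison yields only an approximate separator. We repair it using attributes held in reserve, in rounds modeled on the algorithm of Kim and Roche (1998).

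**Proof of Theorem 1(ii):** Put $N=\lfloor(1-\varepsilon)d/h\rfloor$, which is of order $Mn$. We may argue along subsequences.

If $M=o(\log N)$, then $N=o(n\log n)$. At time $2N$ the counts of the values of $X_1$ are independent, and on average $n^{1-o(1)}$ of them are zero. So $\tau\ge\tau_0>N$ w.h.p. From now on assume $\log N=O(M)$.

Let $(c_0,c_1)$ attain (4). If $\gamma=0$, Jensen's inequality allows us to take $c_1=0$. Reserve the $M'=\lfloor\varepsilon'M\rfloor$ attributes with the smallest $E_\pi s_i^2$. In Stage 1, the symbols $d,\gamma,v,V$ refer to the other attributes. For sufficiently small constants $\varepsilon',\mu>0$,

$$E\big(\mu-Y(c_0+c_1V+Z)\big)_+^2\le(1+\varepsilon/4)h,\qquad d/N\ge(1+\varepsilon/2)h .$$

**Stage 1: an approximate separator.** Take $S=\emptyset$, $\chi=1$ and $a=\mu-Yc_0$. Let $w$ be the minimizer of least norm of $L^G(c_1v+w)$ over the unit ball of $v^\perp$. By the second bound of Lemma 3 and the law of large numbers, this minimum is $o(N)$ in probability.

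The law of $w$ is rotation invariant in $v^\perp$, and the functional $w\mapsto w_i(l)$ has squared norm at most $Bn$. Hence $Ew_i(l)^4=O(M^{-2})$. Clipping the coefficients of $w$ at $\pm M^{-1/4}$ and recentering therefore changes $w$ by expected squared norm $O(M^{-1/2})$. The coefficients of $c_1v$ are $O(M^{-1/4})$ by Condition B.

It follows that $\min_WL^G=o(N)$ in probability, where for a suitable constant $C$

$$W=\{u\in\mathcal H:\ \|u\|\le C,\ \max_{i,l}|u_i(l)|\le CM^{-1/4}\}.$$

The same holds in expectation, since $L^G(0)=O(N)$.

Let $\nu$ be uniform on $W$, and shrink $W$ by a factor $\delta$ towards a minimizer. Convexity and Jensen's inequality give

$$E\Phi^G\le\beta\big(o(N)+O(\delta N)\big)+d\log(1/\delta).$$

By Lemma 2, $\beta E\min_WL\le E\Phi\le E\Phi^G+N$. Taking $\delta$ small and then $\beta$ large shows that $E\min_WL=o(N)$.

Let $u$ be a minimizer, and put $f=(c_0+u)/\mu$. The *deficits* $e_j=(1-y_jf(x_j))_+$ satisfy $\|e\|^2=o(N)$ in probability and $\max_je_j\le\bar e:=C'M^{3/4}$.

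**Stage 2: repair.** Condition on the classes and the unreserved attributes. The reserved entries remain independent. Round $r=1,2,\dots$ uses a new block $I_r$ of $m_r=\lfloor z_rM'\rfloor$ reserved attributes, where $z_r=1/(2r^2)$. Note that $\sum_rz_r<1$. In round $r$ we add to $f$ the function

$$x\mapsto\frac{C_0}{m_r}\sum_{i\in I_r}\sum_{j'=1}^Ny_{j'}e_{j'}\Big(\mathbf 1[x_{j'i}=x_i]-P(X_i=x_i\mid Y=y_{j'})\Big).$$

By Condition B, all value probabilities are bounded away from one. Choose $C_0$ so that the terms with $j'=j$ raise $y_jf(x_j)$ by at least $e_j$. Let $\zeta_j$ be the sum of the other terms at $x_j$, and define the new deficits by $e_j'=(|\zeta_j|-z_r)_+$. After round $r$,

$$y_jf(x_j)\ge1-(z_1+\dots+z_r)-e_j' .\tag{9}$$

Let $a_1$ be a large constant, and put $a_{r+1}=a_r\min(a_r,M^{1/5})$. Stop after the first round with $a_{r+1}\ge\log N$. There are $O(\log\log M)$ rounds, and $a_r\ge2^{r-1}a_1$. We show that, except with small probability, every round $r$ starts with

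$$\|e\|^2\le Ne^{-a_r},\qquad\max_je_j\le\bar e.\tag{10}$$

Stage 1 gives this for $r=1$.

Assume (10). Given $x_j$ and the earlier rounds, $\zeta_j$ is a sum of independent centered terms. They are bounded by $\kappa_0=C_0\bar e/m_r=O(r^2M^{-1/4})$, and their total variance is at most $\vartheta=C''r^2e^{-a_r}\le1$. Bennett's (1962) inequality gives, for every $\kappa\ge\kappa_0$,

$$\Pr(|\zeta_j|\ge z)\le2\exp\Big(-\frac z{2\kappa}\log\Big(1+\frac{\kappa z}\vartheta\Big)\Big).$$

With $\kappa=\kappa_0$ and $z=\bar e$, the exponent has magnitude at least of order $m_r\log M$, which grows faster than $\log N$. So w.h.p. the second part of (10) is preserved in all rounds.

Next take $\kappa=\max(\kappa_0,e^{-a_r/2})$. For large $a_1$ and $M$,

$$\log(1+\kappa z_r/\vartheta)\ge a_r/4,\qquad z_r/(2\kappa)\ge8\min(a_r,M^{1/5}).$$

Hence $\Pr(|\zeta_j|\ge z)\le2\exp(-2a_{r+1}z/z_r)$ for $z\ge z_r$. Integrating gives $E(e_j')^2\le e^{-2a_{r+1}}$. By Markov's inequality, the first part of (10) is preserved except with probability $e^{-a_{r+1}}$. In the last round, the same tail bound shows that all new deficits vanish except with probability $2/N$.

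The total failure probability is at most $\sum_re^{-a_{r+1}}+o(1)$, which is arbitrarily small for large $a_1$. On success, (9) gives $y_jf(x_j)>0$ for all $j$, so $\tau>N$. □

## 8 General Network Structures

We return to the setting of Section 2, with the structure and $K$ fixed and $R\to\infty$. Attributes may now be dependent, and the class may depend on them in ways the model cannot express.

**Condition C** There are constants $B\ge1$ and $0<\theta\le1$ with the following properties.

(a) For some positive product distribution $\pi$, we have $\pi(x)/B\le P(X=x,X_0=k)\le B\pi(x)$ for all $x,k$.

(b) Every attribute that shares a face with another attribute has at least $R^\theta$ values.

The marginals of $\pi$ are arbitrary and may be highly skewed. For NB, part (b) imposes nothing.

**Theorem 2** *For every fixed structure and number of classes, Condition C implies $\Pr(\tau=\tau_0)\to1$ as $R\to\infty$.*

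Below, fractions of slices are measured by $\pi$. For a slice $\rho=\{x_H=a\}$, a point $z$ and $x\in\rho$, define

$$D_zf(x)=\sum_{J\subseteq H}(-1)^{|H\setminus J|}f(a_J,z_{H\setminus J},x_{H^c}).\tag{11}$$

The term $J=H$ is $f(x)$. We call the other arguments the *companions* of $x$. If $z\sim\pi$ and $x\sim\pi(\cdot\mid\rho)$ are independent, then the companion indexed by $J$ has law $\pi$ conditioned on the proper slice $\{x_J=a_J\}$.

The operator $D_z$ annihilates every function of $x_G$ with $G\not\supseteq H$. So for $f\in\mathcal F$, the function $D_zf$ is a sum of functions of $x_{G\setminus H}$ over the maximal faces $G\supseteq H$.

The next lemma is a self-correction argument in the style of Blum *et al.* (1993).

**Lemma 4** *Let $\delta<4^{-M-1}$, and let $f\in\mathcal F$ be nonzero on at most a fraction $\delta$ of every proper slice. Then $f=\sum_{\sigma\in S}g_\sigma\mathbf 1_\sigma$ with all $g_\sigma\ne0$, where at most a fraction $2^{M+1}\delta$ of each cell of $S$ is covered by the others.*

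**Proof:** Let $\sigma$ be a cell. By averaging, there is a $z$ such that $f$ vanishes at all companions of $x$ for all but a fraction $2^M\delta$ of the $x\in\sigma$. The function $D_zf$ is a constant $g_\sigma$ on $\sigma$, so $f=g_\sigma$ at those $x$. Let $S=\{\sigma:g_\sigma\ne0\}$.

Consider any slice $\rho=\{x_H=a\}$ and a maximal face $G\ne H$. The slice $\rho'=\{x_{G\cap H}=a_{G\cap H}\}$ is proper. Since $f\ne0$ on at least half of every cell in $S$, the cells of $S$ with face $G$ cover at most a fraction $2\delta$ of $\rho'$. They cover the same fraction of $\rho$, because $\pi$ is a product. Summing over $G$ proves the covering claim.

It also follows that $f'=f-\sum_{\sigma\in S}g_\sigma\mathbf 1_\sigma$ is nonzero on at most a fraction $2^{M+2}\delta$ of every slice. Fix $x$. By a union bound there is a $z$ with $f'(x_J,z_{J^c})=0$ for every face $J$. Möbius inversion gives

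$$f'(x)=\sum_{H\subseteq\{1,\dots,M\}}\ \sum_{J\subseteq H}(-1)^{|H\setminus J|}f'(x_J,z_{J^c}).$$

If $H$ is not a face, the inner sum vanishes because $f'\in\mathcal F$. If $H$ is a face, it vanishes by the choice of $z$. So $f'=0$. □

**Proof of Theorem 2:** Fix $A$ and let $t=t_A$. For a nonmaximal face $H$, let $n(H)$ be the maximum of $\prod_{i\in G\setminus H}n_i$ over the maximal faces $G\supset H$. Then $n(H)\ge2^{-M}R^\theta$. This follows from C(b) if $H\ne\emptyset$, and from the definition of $R$ otherwise.

A slice $\rho$ of $H$ is partitioned into $n(H)$ cells. Jensen's inequality and the definition of $t_A$ give

$$tP(\rho)\ge n(H)\log\big(n(H)/A\big).\tag{12}$$

**Stage 1: separators vanish on most of every proper slice.** Split $[0,t]$ into $M$ equal intervals, giving independent batches numbered $0,\dots,M-1$. We prove the following by induction on $r$: for every fixed $\delta>0$, w.h.p. every separator of batches $0,\dots,r$ is nonzero on at most a fraction $\delta$ of each proper slice with $|H|\le r$.

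Let $U$ be the set of points at which some separator of the earlier batches is nonzero. Separators form a convex cone, so a generic positive combination of them is nonzero on all of $U$. By the induction hypothesis, $U$ occupies at most a fraction $2^{-M-1}\delta$ of each proper slice with $|H|<r$.

Fix a proper slice $\rho$ with $|H|=r$. By averaging, there is a $z$ such that the set $T$ of points of $\rho$ with no companion in $U$ has fraction at least $1-\delta/2$. For $r=0$ there are no companions, and $T=\rho$.

On $T$, every separator $f$ of the earlier batches agrees with $D_zf$. These functions lie in a fixed space of dimension $O(n(H))$. As $g$ ranges over that space, the sets

$$\{(k,x):\ x\in T,\ g(x)_k<\max_{k'}g(x)_{k'}\}\tag{13}$$

are unions of $K$ sets, each defined by an inequality linear in $g$. So they form a class of VC dimension $O(n(H))$.

If the points of $T$ where $g\ne0$ make up a fraction at least $\delta/2$ of $\rho$, then by C(a) the set (13) has conditional probability at least $\delta/(2KB^2)$ given $\rho$.

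We now use the $\varepsilon$-net theorem (Haussler & Welzl, 1987). For fixed $\delta'>0$, a sample whose size $m$ exceeds a suitable multiple of the VC dimension meets every set of probability at least $\delta'$, except with probability $e^{-cm}$, where $c=c(\delta')>0$.

Batch $r$ is independent of $T$. By (12), the mean number of its vectors in $\rho$ exceeds $n(H)$ by a factor tending to infinity. So, except with probability $e^{-n(H)}$, it meets all the sets (13) just considered.

The set (13) belonging to a separator contains no data vector. Hence every separator is nonzero on at most a fraction $\delta$ of $\rho$. A union bound over the at most $2^MR$ proper slices completes the induction.

**Stage 2: reduction to zero counts.** Take $\delta$ small in Stage 1. By Lemma 4 and C(a), w.h.p. every separator at time $t$ or later is supported on a $\theta/10$-scattered set of cells.

The first two requirements of (1) hold, the second with constant $KB^2$. Two distinct cells that meet have different maximal faces $G,G'$. They lie in a common proper slice $\rho$ of $G\cap G'$, and $\pi(\sigma\cap\sigma')\pi(\rho)=\pi(\sigma)\pi(\sigma')$. By C(a),

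$$tP(\sigma\cap\sigma')=O\big(\lambda_\sigma\lambda_{\sigma'}/(tP(\rho))\big),$$

so (12) gives the third requirement for large $R$.

Lemma 1 now shows that $\Pr(\tau\ne\tau_0)\le1/A+o(1)$. Since $A$ is arbitrary, the theorem follows. □

Part (b) of Condition C cannot be dropped, even for uniform data.

**Example 2** *(A TAN with binary leaves).* Let $X_1$ have $n$ values and be a parent of the binary attributes $X_2,X_3$. Let the class be binary and $P$ uniform. Then $\Pr(\tau=\tau_0)\to2/3$.

To see this, note that each value of $X_1$ carries an independent copy of the problem in Example 1, with eight combinations $(y,x_2,x_3)$. A separator that is nonzero at $q$ points of a copy requires $q$ missing combinations, and $q=1$ is impossible. Twelve pairs of missing combinations give separators: eight are zero counts, and four are of the kind in Example 1.

At the time $t$ with $ne^{-t/(4n)}=A$, w.h.p. no copy misses three combinations. For large $A$, some copy is obstructed with probability close to one. The twelve kinds of obstruction are equally likely and have identically distributed remaining lifetimes. So the last to disappear is a zero count with limiting probability $8/12$.

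## 9 Conclusion and Future Work

Under Condition C, supervised and unsupervised likelihood maximization become well posed at the same data vector. For Naive Bayes under Conditions A and B there is exactly one further threshold, and it is the one found for Gaussian data. With $n$ nearly equally frequent values per attribute and $n$ large, that threshold dominates once there are more than about $(h/p)\log n$ attributes.

These results concern only existence and uniqueness, and a prior may still improve predictions above the thresholds. We have not proved Theorem 1(ii) without Condition B. Also open are the threshold for a growing number of attributes with more than two classes or a TAN structure, and the regime in which the total signal diverges.
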